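\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The Price of Accelerating the Server Period in Distributed Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed federated learning alternates gradient steps at the clients with $k$ consensus steps among $M$ servers, and promises an accurate model to every server. Polynomial filters can make $k$ consensus steps as effective as $k^2$ in mean square. We ask whether this acceleration is compatible with the promise to every server. For each fixed stable filter we find the exact power of $M$ at which the worst server's limiting error grows on mean estimation. The power is positive whenever the filter improves on the spectral gap of plain consensus by more than a constant factor, and it approaches $1/2$ for Chebyshev acceleration. We then determine, for large networks, the best worst-server error over all filters. The achievable number of effective steps is of order $k+k^2/\ln M$. Plain consensus is therefore order-optimal until the server period reaches $\ln M$ steps, and an explicit filter is order-optimal beyond that.
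\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning \cite{mcmahan} trains a model on data that stay with the clients. One way to avoid relying on a single server is to divide the clients among several servers that communicate over a graph \cite{castiglia}. Bhattacharyya and Kalaimani \cite{dfl} analyse such a scheme, called DFL. Each epoch has a client period of $T_C$ gradient steps of size $\gamma$ and a server period of $T_S$ consensus steps with a matrix $A$. They show that each of the $M$ servers ends up within a tolerance of order
\begin{equation}\label{eq:source}
\kappa\gamma T_C\theta\Big(1+\sqrt M\,\frac{\sigma_A}{1-\sigma_A}\Big),\qquad \sigma_A=\nrm{A^{T_S}-\tfrac1M\one\one'},
\end{equation}
of the optimal model. Here $\kappa$ is the condition number and $\theta$ bounds the gradients.

This guarantee holds for each server separately. That matters in the application proposed in \cite{dfl}, where a server stands for a region and supplies the model to its hospitals. The guarantee also invites an improvement. With the same messages the servers can apply any polynomial of degree $T_S$ in $A$, and a Chebyshev polynomial makes $T_S$ steps reduce $\sigma_A$ as much as about $T_S^2$ plain steps do \cite{kf,scaman,bbg}. We ask: \emph{can the server period be accelerated without giving up the guarantee for every server?}

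The limiting error of decentralized gradient methods has been bounded in \cite{yly} and expanded to first order in \cite{vmd}, and the number of plain consensus steps is optimized in \cite{rml}. These works, like the optimality results for Chebyshev filters \cite{scaman}, control the network through the Euclidean norm of the stacked models. Passing from that norm to a single server costs the factor $\sqrt M$ in \eqref{eq:source}. For nonnegative weights, a mixing argument of \cite{daw} reduces this cost to $\ln M$, but accelerated filters have negative weights. The closest result we know is from numerical analysis: polynomial time-stepping schemes that \emph{never} increase the maximum norm gain only linearly in their degree \cite{kraai}. That leaves open whether a filter which does increase this norm harms the limiting models.

Our contributions are as follows.
\begin{itemize}
\item As a baseline, the factor $\kappa\sqrt M$ in \eqref{eq:source} can be replaced by $1+\ln M+\sqrt\kappa$, and the error of plain DFL is bounded uniformly in $M$ (Theorem \ref{thm:plain}).
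\item For every fixed filter bounded by one on $[-1,1]$, the worst server's error on mean estimation is $M^{\beta+o(1)}$, with $\beta$ given explicitly. If $\beta=0$, the filter gains at most a factor $15$ over plain consensus (Theorem \ref{thm:exp}). For Chebyshev filters $\beta$ approaches $1/2$, so the factor $\sqrt M$ becomes real (Corollary \ref{cor:cheb}).
\item For large networks with spectral gap $\delta$, the best tolerance over all filters is of order
\[
\min\Big\{\frac\theta\mu,\ \frac{\gamma T_C\theta\,\ln M}{\delta\,(T_S+T_S^2/\ln M)}\Big\},
\]
where $\mu$ is the strong convexity constant (Theorem \ref{thm:minimax}).
\end{itemize}

Several tools are borrowed. Theorem \ref{thm:plain} uses the mixing argument of \cite{daw}, and the order $\sqrt\kappa$ is known for one server with quadratic risks \cite{wang}. Our hard networks imitate trees, whose $\ell^q$ spectra are ellipses \cite{ftp}. The reduction of an $\ell^q$ numerical range to pairs of points is from \cite{lp,hkv}. That polynomials without zeros in the unit disc have small derivatives goes back to Erd\H{o}s and Lorentz \cite{erdos,lorentz}. Our optimal filter is a version of the known approximation of $\lambda^t$ by low-degree polynomials \cite{carne,sv}. What we claim as new is the exact exponent, the resulting dichotomy, and the minimax theorem.

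\noindent\textit{Notations:} $\nrm{\cdot}$ is the Euclidean or spectral norm, a prime denotes transposition, and $J$ is the orthogonal projection onto the all-ones vector $\one$. For vectors and mixing matrices, $\nrm{\cdot}_q$ is the $\ell^q$ norm or its operator norm. For a matrix whose rows are models, $\nrm{\cdot}_\infty$ is the largest Euclidean norm of a row. The Chebyshev polynomials are given by $\Ch_m(\cosh\zeta)=\cosh m\zeta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Section \ref{sec:prob} formulates the question and Section \ref{sec:res} answers it. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}
\subsection{System Model}
Each server has $N$ clients. The servers communicate through a weight matrix $A=(a_{ij})$, which we call the \emph{network}.
\begin{assumption}\label{as:net}
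$A$ is symmetric and nonnegative, $A\one=\one$, and $\nrm{A-J}<1$.
\end{assumption}
Let $\cA_M$ be the set of networks with at most $M$ servers, and let $\cA_{M,\delta}$ consist of those with $\nrm{A-J}\le1-\delta$.

\subsection{Learning Problem}
Client $j$ of server $i$ has a risk $f^{ij}:\R^d\to\R$. The ideal model $w^*$ minimizes the average of all the risks.
\begin{assumption}\label{as:f}
Each $f^{ij}$ is $\mu$-strongly convex and $L$-smooth, and $\nrm{\nabla f^{ij}(w^*)}\le\theta$.
\end{assumption}
In \cite{dfl} the gradient bound is imposed at every point. No strongly convex function on $\R^d$ satisfies that, so we impose it only at $w^*$. Throughout, $0<\gamma\le1/(2LT_C)$ and
\[
k=T_S,\quad \kappa=L/\mu,\quad R=\theta/\mu,\quad a=(1-\gamma\mu)^{T_C},\quad \eta=1-a,\quad \Lambda=\ln M .
\]
Note that $\gamma\mu T_C/2\le\eta\le\gamma\mu T_C\le1/2$.

\section{Results}\label{sec:res}
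\subsection{Algorithm}
In the client period, the clients of server $i$ start from its model $w^i$ and take $T_C$ gradient steps. The server averages their results, and we call this average $\Phi_i(w^i)$. A \emph{server rule} is a real polynomial $P$ of degree at most $k$ with $P(1)=1$. With the models stacked as the rows of $W$, an epoch is
\begin{equation}\label{eq:epoch}
W_{p+1}=P(A)\,\Phi(W_p),\qquad W_0=\one w_0' .
\end{equation}
Every server rule can be run with $k$ exchanges between neighbours. The algorithm of \cite{dfl} uses the \emph{plain rule} $P(\lambda)=\lambda^k$. The \emph{tolerance} of a rule on a network is
\[
\epsilon(P,A)=\sup\ \limsup_{p\to\infty}\ \max_i\nrm{w^i_p-w^*},
\]
where the supremum is over $d$, $w_0$ and all risks satisfying Assumption \ref{as:f}. We write $\epsilon_0(P,A)\le\epsilon(P,A)$ for the supremum over \emph{mean estimation} problems only:
\[
d=1,\qquad f^{ij}(w)=\tfrac\mu2(w-\xi_i)^2,\qquad \one'\xi=0,\qquad \nrm\xi_\infty\le R,\qquad w_0=w^*=0 .
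\]

The following rule will turn out to be order-optimal. Let $t=\max\{k,\lfloor k^2/(2\Lambda)\rfloor\}$, let $\Sigma_t$ be a sum of $t$ independent uniform signs, and put
\begin{equation}\label{eq:pstar}
P_*=\sum_{m=0}^k\pi_m\Ch_m,\qquad \pi_m=\Pr\big(\min\{|\Sigma_t|,k\}=m\big).
\end{equation}
Since $\cos^t\varphi=\mathbb E\cos(\Sigma_t\varphi)$, we have $\lambda^t=\mathbb E\,\Ch_{|\Sigma_t|}(\lambda)$. In particular, $P_*$ is the plain rule when $k\le2\Lambda$. Algorithm \ref{alg} implements $P_*$ and is deterministic.

\begin{algorithm}
\caption{One epoch with the rule $P_*$}\label{alg}
\textbf{Client period:} server $i$ obtains row $i$ of $Y_0=\Phi(W_p)$\\
\textbf{Server period:} $Y_1=AY_0$, then $Y_{m+1}=2AY_m-Y_{m-1}$ for $m=1,\dots,k-1$\\
\textbf{Output:} $W_{p+1}=\sum_{m=0}^k\pi_mY_m$
\end{algorithm}

\subsection{Intermediate Results}
The first lemma bounds the limiting error when the mixing matrix is nonnegative or nearly so.

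\begin{lemma}\label{lem:upper}
Let $B\one=\one$, $\one'B=\one'$, $\sigma=\nrm{B-J}<1$ and $\nrm B_\infty\le1+\eta/2$. Put
\[
Z=\sum_{m\ge1}\nrm{B^m-J}_\infty,\qquad b=\gamma T_C\Big(Z+\frac{\sqrt\kappa}{1-\sigma}\Big).
\]
Then $W_{p+1}=B\Phi(W_p)$ converges to a limit with rows $w^i$. Its error $r=\max_i\nrm{w^i-w^*}$ satisfies
\begin{equation}\label{eq:upper}
r\le\frac{\eta\nrm B_\infty R}{1-a\nrm B_\infty}\le2R,\qquad r\le b\,\Theta,\quad\text{where }\ \Theta=\max_{i,j}\nrm{\nabla f^{ij}(w^i)}\le\theta+Lr .
\end{equation}
Consequently $r\le2b\theta$ if $bL\le1/2$, and $r\le4\kappa b\theta$ always.
\end{lemma}
\begin{proof}
Translate so that $w^*=0$. A gradient step is $(1-\gamma\mu)$-Lipschitz, so gradient norms along a client's trajectory shrink by this factor at each step. Hence $\Phi_i$ is $a$-Lipschitz and $\nrm{\Phi_i(0)}\le\eta R$. The epoch map is thus a contraction in $\nrm\cdot_\infty$, and its fixed point obeys $r\le\nrm B_\infty(ar+\eta R)$. This gives the first bound.

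Let $w^{ij}_l$, $0\le l<T_C$, be the client iterates at the fixed point. Then $W=B(W-\gamma G)$, where row $i$ of $G$ is $N^{-1}\sum_{j,l}\nabla f^{ij}(w^{ij}_l)$ and has norm at most $T_C\Theta$. It follows that
\[
\one'G=0,\qquad (I-J)W=-\gamma\sum_{m\ge1}(B^m-J)G .
\]
Let $\bar w$ be the average of the $w^i$. The distances $\nrm{w^i-\bar w}$ therefore have maximum at most $\gamma T_C\Theta Z$ and root mean square at most $\gamma T_C\Theta\sigma/(1-\sigma)$. A client moves by at most $\gamma T_C\Theta$. So the root mean square $\Delta$ of $\nrm{w^{ij}_l-\bar w}$ over $(i,j,l)$ is at most $\gamma T_C\Theta/(1-\sigma)$.

For any $x$, put $v=\nabla f^{ij}(x)-\nabla f^{ij}(0)-\mu x$. Co-coercivity gives $\nrm v^2\le(L-\mu)\langle v,x\rangle$, whence $\langle v,\bar w\rangle\ge-(L-\mu)\nrm{x-\bar w}^2/4$. Thus
\[
\langle\nabla f^{ij}(x)-\nabla f^{ij}(0),\bar w\rangle\ge\mu\nrm{\bar w}^2-\mu\nrm{\bar w}\nrm{x-\bar w}-\tfrac{L-\mu}4\nrm{x-\bar w}^2 .
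\]
Take $x=w^{ij}_l$ and average over $(i,j,l)$. The left side averages to zero, so $(\nrm{\bar w}-\Delta/2)^2\le\kappa\Delta^2/4$. Hence $\nrm{\bar w}\le\sqrt\kappa\,\Delta$, which proves $r\le b\Theta$. If $bL\le1/2$, this yields $r\le2b\theta$. Otherwise $r\le2R\le4\kappa b\theta$.
\end{proof}

The next lemma expresses the tolerance for mean estimation through the polynomial
\[
Q=1-aP,\qquad Q(1)=\eta .
\]

\begin{lemma}\label{lem:inv}
If $\epsilon_0=\epsilon_0(P,A)$ is finite, then $0<Q(\lambda)\le2$ at each eigenvalue of $A$, and
\begin{equation}\label{eq:inv}
\nrm{Q(A)^{-1}\xi}_\infty\le\Big(1+\frac{\epsilon_0}{\eta R}\Big)\nrm\xi_\infty\ \text{ for real $\xi$ with }\one'\xi=0,\qquad \nrm{Q(A)^{-1}}_\infty\le\frac2\eta\Big(1+\frac{\epsilon_0}R\Big).
\end{equation}
If $|P|\le1$ on $[-1,1]$, then $\epsilon_0\le R\,(1+\nrm{Q(A)^{-1}}_\infty)$.
\end{lemma}
\begin{proof}
Here $\Phi(W)=aW+\eta\xi$, so $W_p=\eta P(A)\sum_{l<p}(aP(A))^l\xi$. Along an eigenvector this is unbounded unless $-1\le aP(\lambda)<1$. When that condition holds at all eigenvalues, the time averages of $W_p$ converge to
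\[
W=(\eta/a)\big(Q(A)^{-1}-I\big)\xi .
\]
By convexity of the norm and scaling, $\nrm W_\infty\le\epsilon_0\nrm\xi_\infty/R$. This gives the first inequality. The second follows by splitting a vector into its mean and a zero-sum part, using $Q(A)\one=\eta\one$ and $\eta\le1/2$. If $|P|\le1$ on $[-1,1]$, then $W_p\to W$, and $\eta\le a$ gives the last claim.
\end{proof}

We now construct the hard networks. For $u>0$ put
\[
\nu=\frac{4\cosh u}{(1-e^{-2u})^2},\qquad D=\frac{2\nu e^{2u}}{1-e^{-2u}},\qquad n_j=\lceil\nu e^{2uj}\rceil,\qquad F_j=\frac{\nu e^{(2j+1)u}}{2\cosh u}.
\]
Given $M\ge D$, let $n\ge1$ be the largest integer with $De^{2u(n-1)}\le M$. Then
\begin{equation}\label{eq:depth}
M/D\le e^{2un}\le M,\qquad\text{and}\qquad D\le Cu^{-3}\ \text{ if }u\le1 .
\end{equation}
The network $A_u$ has layers $0,\dots,n$, with $n_j$ servers in layer $j$ and at most $M$ in total. Every server of layer $j$ is joined to every server of layer $j+1$ with weight $F_j/(n_jn_{j+1})$. The remaining weight goes on the diagonal. It is nonnegative because $F_{j-1}+F_j=\nu e^{2uj}\le n_j$. The graph is connected and has loops, so $A_u\in\cA_M$.

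Call a vector \emph{radial} if it takes a single value $v_j$ on each layer $j$. For such vectors,
\begin{equation}\label{eq:radial}
n_j\big((I-A_u)v\big)_j=F_j(v_j-v_{j+1})-F_{j-1}(v_{j-1}-v_j),
\end{equation}
with the first term omitted at $j=n$ and the second at $j=0$. For real radial $v$ we write
\[
\cE(v)=v'(I-A_u)v=\sum_{j<n}F_j(v_j-v_{j+1})^2 .
\]
Although $A_u$ is symmetric, the next lemma shows that it has complex approximate eigenvalues in the maximum norm.

\begin{lemma}\label{lem:layers}
(a) If $u\le1$, the second largest eigenvalue of $A_u$ is at most $1-u^2/16$. Hence $\tilde A_u=(I+A_u)/2$ lies in $\cA_{M,\delta}$ when $32\delta\le u^2\le1$.

(b) Let $z=\cosh\zeta/\cosh u$ with $0\le\re\zeta\le\tau u$ and $\tau\le1$. There is a radial complex vector $v$ with $v_0=1$ such that $(A_u-z)v$ vanishes outside layer $n$ and
\[
\nrm{(A_u-z)v}_\infty\le12(n+2)(D/M)^{(1-\tau)/2}.
\]
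\end{lemma}
\begin{proof}
(a) A zero-sum vector supported on one layer is an eigenvector of $I-A_u$. Its eigenvalue is the off-diagonal row sum in that layer, which is at least $\frac45(1+e^2)^{-1}>\frac1{16}$ since $\nu\ge4$. The orthogonal complement of these vectors consists of the radial ones. For those,
\[
e^{uj}(v_j-v_n)=\sum_{j\le i<n}e^{-u(i-j)}e^{ui}(v_i-v_{i+1}).
\]
Apply Young's convolution inequality with $1-e^{-u}\ge u/2$, $n_j\le2\nu e^{2uj}$ and $F_j\ge\nu e^{2uj}/2$. This gives $\nrm{v-v_n\one}^2\le16\,\cE(v)/u^2$. For zero-sum $v$ the left side is at least $\nrm v^2$.

(b) Solve $A_uv=zv$ layer by layer from $v_0=1$, as if there were infinitely many layers. Put $y_j=e^{uj}v_j$ and $y_{-1}=e^{-u}$. Then \eqref{eq:radial} becomes
\[
y_{j+1}+y_{j-1}=(2\cosh\zeta+V_j)y_j,\qquad V_j=-2(1-z)\Big(\frac{n_j}{\nu e^{2uj}}-1\Big)\cosh u .
\]
Since $|z|\le1$, we have $|V_j|\le(1-e^{-2u})^2e^{-2uj}$, so $\sum_j(j+1)|V_j|\le1$. Let $U_m=\sum_{i=0}^me^{(m-2i)\zeta}$, which satisfies $|U_m|\le(m+1)e^{\tau um}$. Variation of constants gives
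\[
y_j=U_j-e^{-u}U_{j-1}+\sum_{0\le i<j}U_{j-1-i}V_iy_i .
\]
So the numbers $\alpha_j=|y_j|e^{-\tau uj}/(j+1)$ obey $\alpha_j\le2+\sum_{i<j}(i+1)|V_i|\alpha_i$. Gronwall's inequality yields $\alpha_j\le2e<6$, that is, $|v_j|\le6(j+1)e^{-(1-\tau)uj}$. Cutting the network at layer $n$ changes only the equation of that layer, and by at most $|v_n|+|v_{n+1}|$. Now use \eqref{eq:depth}.
\end{proof}

For $0<\tau<1$, collect these approximate eigenvalues in the set
\[
K_\tau=\Big\{\frac{\cosh\zeta}{\cosh u}:\ u\ge0,\ 0\le\re\zeta\le\tau u\Big\}.
\]
It is the union over $u$ of the filled ellipses with semi-axes $\cosh\tau u/\cosh u$ and $\sinh\tau u/\cosh u$. These shrink to $0$ as $u\to\infty$, so $K_\tau$ is compact. It lies within distance $\tau$ of $[-1,1]$. The union of all the $K_\tau$ is the open unit disc together with $\pm1$. The following lemma shows that no network is worse than the layered ones.

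\begin{lemma}\label{lem:range}
Let $q=2/(1-\tau)$ and $z\notin K_\tau$. Every network satisfies $\nrm{(A-z)^{-1}}_q\le1/\operatorname{dist}(z,K_\tau)$.
\end{lemma}
\begin{proof}
We first show that $K_\tau$ is convex. Define $g$ by $g(\cosh^2u)=\sinh^2\tau u$. Its derivative $\tau\sinh2\tau u/\sinh2u$ decreases in $u$, so $g$ is concave. Hence $\phi(r)=rg(1/r)$ is concave on $(0,1]$. A point $v\in\R^2$ lies in the ellipse with $\cosh^2u=1/r$ exactly when
\[
vv'\preceq\operatorname{diag}\big(r+\phi(r),\,\phi(r)\big).
\]
This condition defines a convex set of pairs $(v,r)$, and $K_\tau$ is its projection.

Now let $x$ be a complex vector with $\nrm x_q=1$, and put $x_i^*=\bar x_i|x_i|^{q-2}$. If $|x_i|^q=e^{2u}|x_j|^q>0$ with $u\ge0$, then for some real $\varphi$,
\[
\frac{x_jx_i^*+x_ix_j^*}{|x_i|^q+|x_j|^q}=\frac{\cosh(\tau u+\mathrm i\varphi)}{\cosh u}\in K_\tau .
\]
If exactly one of $x_i,x_j$ vanishes, the ratio is $0\in K_\tau$. By symmetry of $A$, the number $\sum_i(Ax)_ix_i^*$ is an average of these ratios with weights $\frac12a_{ij}(|x_i|^q+|x_j|^q)$, which sum to one. So it lies in $K_\tau$. H\"older's inequality gives
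\[
\nrm{(A-z)x}_q\ge\Big|\sum_i(Ax)_ix_i^*-z\Big|\ge\operatorname{dist}(z,K_\tau).\qedhere
\]
\end{proof}

The last lemma treats rules that may depend on $M$. For suitable absolute constants $M_0$ and $\delta_0$, consider the \emph{large-network regime}
\begin{equation}\label{eq:regime}
M\ge M_0,\qquad \delta\le\delta_0,\qquad 1\le k\le\delta^{-1/2},\qquad \ln\frac1{\eta\delta}\le\ell:=\Lambda^{1/5},
\end{equation}
and put $s=k+k^2/\Lambda$. The range $k\le\delta^{-1/2}$ is where Chebyshev filters gain quadratically. For large $M$, the last condition allows $1/\eta$ and $1/\delta$ to be any fixed powers of $\ln M$. Note that $\delta s\le\sqrt\delta+1/\Lambda$.

We use two classical facts about a polynomial $S$ of degree at most $k$ \cite{be}. Markov's inequality says that $\max_{[0,1]}|dS/dx|\le2k^2\max_{[0,1]}|S|$. Bernstein's growth lemma says that $|S(\cosh\zeta)|\le e^{k|\re\zeta|}\max_{[-1,1]}|S|$. Since $|\cosh\zeta-1|\ge(\re\zeta)^2/2$ and $k^2\delta\le1$, an affine change of variable turns the latter into
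\begin{equation}\label{eq:growth}
|S(x)|\le Ce^{Ck\sqrt{|x|}}\max_{[\delta,1]}|S|,\qquad x\in\mathbb C .
\end{equation}

\begin{lemma}\label{lem:slope}
Assume \eqref{eq:regime}, and suppose that $\epsilon_0(P,A)\le R$ for all $A\in\cA_{M,\delta}$. Then $H(y)=Q(1-y)$ satisfies
\[
0<H(y)\le\eta+Csy\qquad(\delta\le y\le1).
\]
\end{lemma}
\begin{proof}
Every $\lambda\in[0,1-\delta]$ is an eigenvalue of a two-server network in $\cA_{M,\delta}$. So Lemma \ref{lem:inv} gives $0<H\le2$ on $[\delta,1]$. It also gives $\nrm{Q(A)^{-1}}_\infty\le4/\eta$ on $\cA_{M,\delta}$. Write $H(y)=\eta\prod_j(1-y/x_j)$. The plan is to show that the zeros $x_j$ cannot lie far inside the right half-plane, and to deduce that $H$ is dominated by a convex function of controlled size.

\emph{Step 1: counting zeros.} Let $\cN(\rho)\le k$ count the zeros with $|x_j|\le\rho$. Jensen's formula and \eqref{eq:growth} give $\cN(\rho)\le C(k\sqrt\rho+\ell)$. Put $X=\omega\min\{1,\Lambda^2/k^2\}$, where $\omega\le1/4$ is an absolute constant chosen in Step 3. With $C_\omega$ denoting constants that depend only on $\omega$,
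\begin{equation}\label{eq:far}
\cN(X)\le C_\omega sX,\qquad \sum_{|x_j|>X}|x_j|^{-1}\le C_\omega s .
\end{equation}
For $k\le\Lambda$ this follows from $\cN\le k$. For $k>\Lambda$ we have $\cN(\rho)\le C_\omega k\sqrt\rho$ when $\rho\ge X$. This gives the first bound, and the sum is at most $\int_X^\infty\cN(\rho)\rho^{-2}d\rho\le C_\omega k^2/\Lambda$.

\emph{Step 2: locating zeros.} Call a zero $x$ \emph{critical} if $16\delta\le|x|\le X$ and $\re(1/x)>4$. We claim that, for an absolute constant $C_1$ independent of $\omega$, every critical zero satisfies
\begin{equation}\label{eq:thin}
\psi_0:=\frac{\re x}{|x|}\le\psi(|x|),\qquad\text{where}\quad\psi(\rho)=C_1\Big[\Big(\frac{k^2\rho}{\Lambda^2}\Big)^{1/5}+\Lambda^{-2/5}\Big].
\end{equation}
Choose $u$ with $\tanh^2u=2|x|/\psi_0=2/\re(1/x)<1/2$. Then $u<1$ and $32\delta\le u^2\le8|x|/\psi_0$. By \eqref{eq:depth} and \eqref{eq:regime}, both $D$ and $n$ are at most $e^{C\ell}$, which is less than $M$. So $\tilde A_u$ is defined and lies in $\cA_{M,\delta}$.

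Write $z=1-2x=\cosh\zeta/\cosh u$ with $\re\zeta\ge0$. We use the identity $2\cosh\re\zeta=|\cosh\zeta-1|+|\cosh\zeta+1|$, and the inequality $|y-w|\le y-\re w+|w|^2/(2y)$ with $y=\cosh u\pm1$ and $w=2x\cosh u$. They give
\[
\frac{\cosh\re\zeta}{\cosh u}\le1-2\re x+\frac{2|x|^2}{\tanh^2u}=1-\re x .
\]
The derivative of $\ln\cosh$ is at most $u$ on $[0,u]$. Hence $\tau=\re\zeta/u$ satisfies $1-\tau\ge\re x/u^2\ge\psi_0^2/8$. The vector $v$ of Lemma \ref{lem:layers}(b) therefore has $\nrm{(A_u-z)v}_\infty\le e^{C\ell-\psi_0^2\Lambda/16}$.

Factor $H(y)=(y-x)S(y)$, so that $Q(\tilde A_u)v=-\frac12S(I-\tilde A_u)(A_u-z)v$. By Markov's inequality, $|S|\ge\frac12\max_{[0,1]}|S|$ on a subinterval of $[0,1]$ of length $1/(4k^2)$. Some point of it is at distance at least $1/(8k^2)$ from $x$. With \eqref{eq:growth}, this gives
\[
\max_{[0,1]}|S|\le16k^2\max_{[0,1]}|H|\le Ck^2 .
\]
So $S(I-\tilde A_u)$ maps the indicator of layer $n$ to a radial vector of Euclidean norm at most $Ck^2\sqrt{n_n}$. That vector is supported on the layers $j\ge n-k$, each of which has at least $n_ne^{-2uk}/2$ servers. Its entries are thus at most $Ck^2e^{uk}$ in modulus. Since $\nrm v_\infty\ge1$,
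\[
\eta/4\le\nrm{Q(\tilde A_u)v}_\infty\le\exp\big(C\ell+uk-\psi_0^2\Lambda/16\big).
\]
Hence $\psi_0^2\Lambda\le C(\ell+k\sqrt{|x|/\psi_0})$, which implies \eqref{eq:thin}.

\emph{Step 3: the factors smaller than one.} For $y\ge0$ put
\[
\Pi(y)=\prod_j\max\{1,|1-y/x_j|\},\qquad \Gamma(y)=\sum_j\max\{0,-\ln|1-y/x_j|\},
\]
so that $|H|=\eta\,\Pi\,e^{-\Gamma}$. Consider the radii $\rho_m=2^{-m}X$, $m\ge0$, that are at least $16\delta$. There are at most $C\ell$ of them, so
\[
\Psi:=\sum_m\psi(\rho_m)\le C(\omega^{1/5}+\Lambda^{-1/5}).
\]
Fix $\omega$, and then $M_0$ and $\delta_0$, so that $\Psi\le1/32$ and $y_*:=\omega/(2s)\ge32\delta$. Note that $y_*\le X/2$. From now on $C_\omega$ is absolute. Let $K=\max_m\cN(\rho_m)/(\ell+s\rho_m)$.

Take $32\delta\le y\le X/2$. A zero contributes to $\Gamma(y)$ only if $\re x_j>y/2$. Every such zero has $y\re(1/x_j)\le1/2$. This is immediate if $|x_j|>X$ or $\re(1/x_j)\le4$. Otherwise the zero is critical, and $y\re(1/x_j)\le2\psi(X)^2\le1/2$. Since $|1-y/x_j|\ge1-y\re(1/x_j)$, its contribution is at most $2y\re(1/x_j)$.

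By \eqref{eq:far} and $k\le s$, the non-critical zeros contribute at most $Csy$ in total. Group the critical ones into the shells $\rho_m/2<|x_j|\le\rho_m$ and apply \eqref{eq:thin}. This gives
\begin{equation}\label{eq:dip}
\Gamma(y)\le Csy+4K\sum_{\rho_m>y/2}\psi(\rho_m)\Big(\frac{\ell y}{\rho_m}+sy\Big).
\end{equation}

We use \eqref{eq:dip} first to bound $K$ itself. If $\rho_m>X/8$, then $\cN(\rho_m)\le Cs\rho_m$ by \eqref{eq:far}. Otherwise take $y=4\rho_m$. Every zero with $|x_j|\le\rho_m$ gives a factor of at least $3$ in $\Pi(y)$, so
\[
\cN(\rho_m)\le\ln\Pi(y)\le\ln(2/\eta)+\Gamma(y)\le(C+16\Psi K)(\ell+s\rho_m).
\]
Thus $K\le C+K/2$, and $K$ is bounded by an absolute constant.

Next we apply \eqref{eq:dip} at $y_*$. Since $\psi(\rho)\le\psi(y_*)\max\{1,(\rho/y_*)^{1/5}\}$, we have $\sum_{\rho_m>y_*/2}\psi(\rho_m)y_*/\rho_m\le C\psi(y_*)$. Also $k^2y_*\le\Lambda$, so $\psi(y_*)\le2C_1/\ell$. Therefore $\Gamma(y_*)\le C$, and $\eta\Pi(y_*)\le C$.

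\emph{Step 4: convexity.} On $[0,\infty)$ each factor of $\Pi$ is convex and takes its minimum value $1$ at $0$, so it is nondecreasing. Hence $\Pi$ is convex with $\Pi(0)=1$. For $y\le y_*$ we get $H(y)\le\eta\Pi(y)\le\eta+Cy/y_*$. For $y_*\le y\le1$ the same bound follows from $H\le2$.
\end{proof}

\subsection{Main Results}
We begin with the plain rule.

\begin{theorem}\label{thm:plain}
Let $P(\lambda)=\lambda^k$, $A\in\cA_M$ and $b=\gamma T_C(1+\ln M+\sqrt\kappa)/(1-\sigma_A)$. The iterates converge, and $\epsilon(P,A)\le\theta/\mu$. If $bL\le1/2$, then $\epsilon(P,A)\le2b\theta$. If the gradients along the trajectory are bounded by $\theta$, as assumed in \cite{dfl}, the limiting error is at most $b\theta$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:upper} with $B=A^k$. Here $\nrm B_\infty=1$ and $\nrm{B^m-J}_\infty\le\min\{2,\sqrt M\sigma_A^m\}$. Splitting the sum at $m=\Lambda/(2(1-\sigma_A))$ gives $Z\le(1+\Lambda)/(1-\sigma_A)$.
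\end{proof}

Call a rule \emph{stable} if $|P|\le1$ on $[-1,1]$. For a stable rule, the first paragraph of the proof of Lemma \ref{lem:upper} applies in the Frobenius norm. So \eqref{eq:epoch} converges on every network, the root mean square error is at most $R$, and $\epsilon(P,A)\le R\sqrt M$. The next theorem determines how much of this $\sqrt M$ occurs.

\begin{theorem}\label{thm:exp}
Fix $a$ and a stable rule $P$. Let
\[
\beta=\sup\Big\{\frac{1-\tau}2:\ 0<\tau<1,\ aP(z)=1\text{ for some }z\in K_\tau\Big\},
\]
with $\beta=0$ if the set is empty. Then
\begin{equation}\label{eq:exponent}
\lim_{M\to\infty}\frac1{\ln M}\,\ln\Big(1+\sup_{A\in\cA_M}\frac{\epsilon_0(P,A)}R\Big)=\beta .
\end{equation}
The exponent is positive if and only if $aP(z)=1$ has a root with $|z|<1$. If $\beta=0$, then
\begin{equation}\label{eq:noacc}
1-P(\lambda)\le15\,(1-\lambda^k)\qquad(0\le\lambda\le1).
\end{equation}
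\end{theorem}
\begin{proof}
By stability $Q$ has no zero on $[-1,1]$, so $\beta<1/2$. Take $\beta<1/q<1/2$ and $\tau=1-2/q$. Then $Q$ has no zero in $K_\tau$. Applying Lemma \ref{lem:range} to each linear factor of $Q$ bounds $\nrm{Q(A)^{-1}}_q$ independently of $A$. Since $\nrm{Q(A)^{-1}}_\infty\le M^{1/q}\nrm{Q(A)^{-1}}_q$, Lemma \ref{lem:inv} gives the upper bound in \eqref{eq:exponent}.

Conversely, let $z\in K_\tau$ be a zero of $Q$. It is not on $[-1,1]$, so it lies in an ellipse with $u>0$. Write $Q(\lambda)=(\lambda-z)S(\lambda)$. The norm $\nrm{S(A_u)}_\infty$ is at most the sum of the moduli of the coefficients of $S$. Lemma \ref{lem:layers}(b) thus provides $v$ with $\nrm v_\infty\ge1$ and
\[
\nrm{Q(A_u)v}_\infty=O\big(M^{-(1-\tau)/2}\ln M\big),
\]
with a constant independent of $M$. By \eqref{eq:inv}, this gives the lower bound in \eqref{eq:exponent}. The criterion for $\beta>0$ follows from the description of $\bigcup_\tau K_\tau$.

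Suppose that $\beta=0$. The real polynomial $T(y)=(1+y)^kQ\big(\frac{1-y}{1+y}\big)$ then has no zero with $\re y>0$, and $T(0)=\eta>0$. Factoring it into real linear and quadratic factors shows that its coefficients are nonnegative. So it is convex on $[0,\infty)$. Also $T(1/k)\le e(1+a)$. Putting $y=(1-\lambda)/(1+\lambda)$, we get for $y\le1/k$
\[
Q(\lambda)\le T(y)\le\eta+e(1+a)ky .
\]
The resulting bound on $Q(\lambda)$ also holds for $y>1/k$, because $Q\le1+a$. Since $Q-\eta=a(1-P)$ and $a\ge1/2$, we obtain $1-P(\lambda)\le9\min\{1,k(1-\lambda)\}$. Finally, $1-\lambda^k\ge(1-1/e)\min\{1,k(1-\lambda)\}$.
\end{proof}

So if a stable rule has more than $15$ times the spectral gap of the plain rule on even one positive semidefinite network, its worst-case tolerance grows like a power of $M$. For the standard accelerated rule, this power is nearly the largest possible, even on the class of networks for which the rule is tuned.

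\begin{corollary}\label{cor:cheb}
Let $\delta\le1/17$ and $P(\lambda)=\Ch_k\big(\frac\lambda{1-\delta}\big)/\Ch_k\big(\frac1{1-\delta}\big)$. For all sufficiently large $M$,
\[
\sup_{A\in\cA_{M,\delta}}\epsilon_0(P,A)\ge R\,M^{1/2-C(\sqrt\delta+1/k)},
\]
provided that this exponent is positive.
\end{corollary}
\begin{proof}
Define $y_0,y\ge0$ by $\cosh y_0=1/(1-\delta)$ and $a\cosh ky=\cosh ky_0$. Then $y_0\le2\sqrt\delta$, and $y\le y_0+2/k$ because $a\ge1/2$. Let $\varphi$ be a multiple of $2\pi/k$ nearest to $\pi/2$. The point $z=(1-\delta)\cosh(y+\mathrm i\varphi)$ is a zero of $Q$, and
\[
|z|\le\sinh y+|\cos\varphi|\le C(\sqrt\delta+1/k).
\]
Take $u=1$ and $A=\delta I+(1-\delta)A_1$, which lies in $\cA_{M,\delta}$ by Lemma \ref{lem:layers}(a). We have $A-z=(1-\delta)(A_1-z_1)$ with $z_1=(z-\delta)/(1-\delta)$. Write $z_1=\cosh\zeta/\cosh1$ with $\re\zeta\ge0$. Then $\re\zeta\le|\cosh\zeta|\le C(\sqrt\delta+1/k)$. Now argue as for the lower bound in \eqref{eq:exponent}, enlarging $C$ to absorb the logarithm.
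\end{proof}

For example, when $\delta=1/k^2$, the Chebyshev rule has $\nrm{P(A)-J}\le1/2$ on all of $\cA_{M,\delta}$. Nevertheless, a server can converge to a point at distance $RM^{1/2-C/k}$ from $w^*$ while every client's own minimizer is within $R$ of $w^*$.

Finally, we allow the rule to depend on all the parameters, including $M$, and find the best tolerance.

\begin{theorem}\label{thm:minimax}
Assume \eqref{eq:regime}, and put
\[
\epsilon_*=\min\Big\{\frac\theta\mu,\ \frac{\gamma T_C\theta\,\ln M}{\delta\,(T_S+T_S^2/\ln M)}\Big\}.
\]
Every server rule $P$, stable or not, satisfies $\sup_{A\in\cA_{M,\delta}}\epsilon_0(P,A)\ge c\,\epsilon_*$. The rule \eqref{eq:pstar} satisfies $\sup_{A\in\cA_{M,\delta}}\epsilon(P_*,A)\le C\kappa^{3/2}\epsilon_*$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} On $[-1,1]$ we have $|P_*(\lambda)-\lambda^t|\le2\Pr(|\Sigma_t|>k)\le4/M$. Indeed, the probability is zero if $t=k$, and otherwise Hoeffding's inequality bounds it by $2e^{-k^2/(2t)}\le2/M$. Also $s/5\le t\le1/\delta$, and $\eta,\delta\ge e^{-\ell}$. So for large $M_0$, the matrix $B=P_*(A)$ satisfies
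\[
\nrm B_\infty\le1+\frac4{\sqrt M}\le1+\frac\eta2,\qquad \sigma=\nrm{B-J}\le(1-\delta)^t+\frac4M\le1-\frac{\delta t}4 .
\]
Let $m_0=2\Lambda/(\delta t)$. For $m\le m_0$ we have $\nrm{B^m-J}_\infty\le1+e^{4m_0/\sqrt M}\le3$. For $m>m_0$ we use the bound $\sqrt M\sigma^m$, whose sum is at most $4/(\delta t)$. Thus $Z\le C\Lambda/(\delta s)$. In Lemma \ref{lem:upper} we get $b\le C\sqrt\kappa\,\gamma T_C\Lambda/(\delta s)$, and the error is at most $\min\{2R,4\kappa b\theta\}$.

\emph{Lower bound.} We may assume that $\epsilon_0\le R$ on $\cA_{M,\delta}$, since otherwise there is nothing to prove. Write $H(y)=\eta+yS(y)$. Lemma \ref{lem:slope} gives $-\eta/\delta\le S\le Cs$ on $[\delta,1]$. By \eqref{eq:growth},
\[
\max_{[0,1]}|S|\le\bar s:=C(s+\eta/\delta).
\]
Take $u=\sqrt{32\delta}$, $m=\lceil1/u\rceil$ and $\mathcal L=I-\tilde A_u$. Then $k\le6m$ and $um\le2$. By \eqref{eq:depth}, $n\ge\Lambda/(4u)\ge8m$. We construct a zero-sum vector that $Q(\tilde A_u)$ shrinks substantially.

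Let $h$ be the radial vector $h_j=\max\{0,1-(n-j)/m\}$, and choose $\chi$ so that $g=\one-\chi h$ has zero sum. There are at most $Cmn_n$ servers and $\one'h\ge cmn_n$, so $\chi\le C$. Let $v$ be the zero-sum solution of $\mathcal Lv=g$, which is radial. Summing \eqref{eq:radial} over the layers up to $j$ gives
\[
F_j(v_j-v_{j+1})=2\sum_{i\le j}n_i\ge cmF_j\qquad(m\le j\le n-m).
\]
Hence $\nrm v_\infty\ge cmn\ge c\Lambda/\delta$. On the other hand,
\[
Q(\tilde A_u)v=\eta v+S(\mathcal L)g=\eta v+S(0)\one-\chi\hat h,\qquad \hat h=S(\mathcal L)h .
\]
The vector $\hat h$ is radial and vanishes on the layers $j\le n-7m$. The spectral theorem gives $\cE(\hat h)\le\bar s^2\cE(h)\le\bar s^2n_n/m$. Since $F_j\ge cn_n$ for $j\ge n-7m$, the Cauchy--Schwarz inequality gives
\[
\nrm{\hat h}_\infty\le\sum_{j=n-7m}^{n-1}|\hat h_j-\hat h_{j+1}|\le\Big(\frac{7m\,\cE(\hat h)}{cn_n}\Big)^{1/2}\le C\bar s .
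\]
So the zero-sum vector $\xi=Q(\tilde A_u)v$ satisfies $\nrm\xi_\infty\le(\eta+\varrho)\nrm v_\infty$, where $\varrho=C(\delta s+\eta)/\Lambda\le1/4$. Now \eqref{eq:inv} yields
\[
\epsilon_0(P,\tilde A_u)\ge\eta R\Big(\frac1{\eta+\varrho}-1\Big)\ge\frac{\eta R}{4(\eta+\varrho)}\ge cR\min\Big\{1,\frac{\eta\Lambda}{\delta s}\Big\}.
\]
Since $\eta R\ge\gamma T_C\theta/2$, this is at least $c\,\epsilon_*$.
\end{proof}

For comparison, the Chebyshev rule has $1-\nrm{P(A)-J}\ge\delta k^2/2$ in this regime. Its root mean square error on mean estimation is therefore at most $2\gamma T_C\theta/(\delta k^2)$. The second term of $\epsilon_*$ exceeds this by a factor of order $\ln M\cdot\min\{k,\ln M\}$.

\section{Numerical Example}\label{sec:ex}
The following closed-form example shows that large degrees and small weights are not needed for polynomial growth. Place $M=2^{n+1}-1$ servers on a complete binary tree, with weight $1/3$ on each edge and the rest on the diagonal. Take $T_S=4$ and $P(\lambda)=8\lambda^4-8\lambda^2+1$, the limit of the Chebyshev rule as $\delta\to0$. Choose $\gamma$ so that $a=13122/13447\approx0.976$. Then $z=\mathrm i/18$ solves $aP(z)=1$.

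For vectors that depend only on the depth, the eigenvalue equation away from the leaves is $2v_{j+1}+v_{j-1}=3zv_j$, with $v_{-1}=v_0=1$. Its characteristic roots are $3\mathrm i/4$ and $-2\mathrm i/3$. Hence $\nrm{Q(A)v}_\infty\le C(3/4)^n$, and Lemma \ref{lem:inv} gives, for large $n$,
\[
\epsilon_0(P,A)\ge cR\,M^{\log_2(4/3)}\ge cR\,M^{0.415}.
\]
With the same data and the same four exchanges per epoch, the plain rule keeps every server within $R$ of the ideal model.

\section{Conclusion}\label{sec:con}
The factor $\sqrt M$ in the tolerance of DFL can be removed for plain consensus, but it is nearly attained once the server period is accelerated in the usual way. When every server must be accurate, $T_S$ exchanges are worth on the order of $T_S+T_S^2/\ln M$ plain steps. In particular, for fixed $\kappa$ and in the regime \eqref{eq:regime}, the server period of \cite{dfl} is order-optimal for $T_S\le2\ln M$.

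These results are worst-case over networks and data, and they concern a polynomial rule applied in every epoch. They do not cover nonlinear rules or methods that carry extra state between epochs. The exponent in Theorem \ref{thm:exp} is exact for mean estimation and is a lower bound for general risks. The constant $M_0$ in Theorem \ref{thm:minimax} is very large, so that theorem is asymptotic. The optimal tolerance outside \eqref{eq:regime} and its sharp dependence on $\kappa$ remain open.

\end{document}
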